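# Near-Optimal Compression of CPTs into NAT Causal Models Based on Bipartition

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing a conditional probability table (CPT) over $n$ causes into a non-impeding noisy-AND tree (NAT) means choosing one of $2^{\Theta(n\log n)}$ structures, together with its parameters. Existing methods take the structure from pairwise causal interactions and give no guarantee relative to the best NAT. We show that, for variables of bounded domain size, the best NAT can be approximated in time polynomial in the size of the table. For every target CPT and every fixed $\varepsilon>0$, a deterministic algorithm returns a NAT whose Euclidean distance is within a factor $1+\varepsilon$ of the minimum over all structures and parameters. A variant achieves additive error $\varepsilon$ in average Kullback-Leibler distance. Under the Exponential Time Hypothesis, exact Euclidean compression has no algorithm with running time $2^{o(n\log n)}$, and there is no fully polynomial approximation scheme.

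## Introduction

A NAT model (Xiang 2012) replaces a CPT of a Bayesian network by a tree with linearly many parameters. We study how to find the NAT that is closest to an arbitrary target CPT.

The established approach reads a pairwise causal interaction (PCI) pattern from the target, extracts compatible structures, and tunes their parameters by local search (Xiang and Liu 2014; Xiang and Jiang 2018). Xiang (2017) showed that extraction can be done by bipartition of causes, without a database of NATs. Xiang (2019) treated partial and invalid patterns. These results concern agreement with the pattern, which does not imply closeness to the table (see Example 1). To our knowledge, no polynomial-time method with a constant approximation ratio was known. Exhaustive search is not polynomial, since a table with $N$ rows has $N^{\Theta(\log\log N)}$ candidate structures, each with a non-convex fitting problem.

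Related guarantees exist for unconstrained tensor formats. On a given tree, truncated singular value decompositions achieve ratio $O(\sqrt n)$ (Grasedyck 2010; Oseledets 2011). For tensor trains of fixed rank and given variable order, Mahankali, Woodruff, and Zhang (2022) achieve ratio $1+\varepsilon$ in time exponential in $n^2\varepsilon^{-1}\log(n/\varepsilon)$. Cedillo Vayson de Pradenne and Cotler (2026) give proper agnostic learners for tensor network states on a known tree. These methods do not choose the tree, and their outputs need not be NATs.

We prove the following, for bounded domain sizes.

1. Euclidean NAT compression has an efficient polynomial-time approximation scheme. Even the ratio $1+O(n^{-1/2}\log^{3/2}n)$ is achieved in time polynomial in the table size. Rows may be weighted uniformly, or by a product distribution in which every cause is inactive with probability bounded away from zero (Theorem 1).
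2. With an extra additive error, the scheme extends to other tree models of bounded width, including parent divorcing and hierarchical Tucker tensors on an unknown tree (Theorem 2).
3. The uniformly averaged Kullback-Leibler (KL) distance can be minimized over NATs to any fixed additive error in polynomial time (Theorem 3).
4. Under the Exponential Time Hypothesis (ETH), exact Euclidean compression cannot be done in time $2^{o(n\log n)}$. With product weights, the same holds for ratio $1+n^{-a}$, where $a$ is a constant (Theorem 4).

The method applies bipartition to the table itself. Across a bipartition, the superexponentially many sub-NATs that could occur in a good solution fall into a much smaller number of nearly interchangeable classes. Every NAT can be assembled with only $O(\log n)$ interchanges, so it suffices to store one member of each class.

Several ingredients are borrowed. Feldman, Schmidt, and Sohler (2013) showed that a few leading singular directions preserve the cost of low-rank fits. Enumerating coordinates in a low-rank approximation follows Frieze and Kannan (1999). Song, Woodruff, and Zhong (2019) combine sketches with polynomial system solvers. Our lower bound parallels that of Ilango (2020) for partial Boolean truth tables, but it must handle complete tables and real parameters.

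## Background

Let the effect $e$ have levels $0,\dots,\eta$, and put $r=\eta+1\ge2$. Each cause in $C=\{c_1,\dots,c_n\}$, $n\ge2$, has the inactive value $0$ and one or more active values. A constant $d$ bounds all domain sizes, and constants in $O(\cdot)$ may depend on $d$. The number $N$ of cause configurations satisfies $2^n\le N\le d^n$.

A NAT is a tree whose *roots* are the causes and whose other nodes are gates, all directed toward a single *leaf*. It can be described by signals.

- An active cause independently emits a random level, whose distribution depends on the cause and its value. These distributions are the *parameters*. An inactive cause emits nothing.
- A *direct* gate emits the minimum of the levels it receives, and a *dual* gate emits the maximum. A gate that receives nothing emits nothing.

Thus a direct gate multiplies the probabilities of the events $e\ge k$, and a dual gate multiplies those of $e<k$, as in (Xiang 2012). Two causes *undermine* each other if their paths first meet at a direct gate, and *reinforce* each other otherwise. These relations form the PCI pattern. The pattern determines the structure, up to merging adjacent gates of equal type (Xiang and Truong 2014). By splitting gates, we may assume that each has two inputs.

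For a configuration $x$, let $F_T(x,k)$ be the probability that the leaf of NAT $T$ emits $k$. Let $M(x,k)$ be the target CPT, with rational entries. The all-inactive row $x=0$ is the same in every NAT and is left out of the distances.

**Definition 1** *Let $\mu(x)=\prod_i\mu_i(x_i)$, where each $\mu_i$ is a positive rational distribution with $\mu_i(0)\ge1/d$. The Euclidean and KL distances of $T$ from the target are given by*
$$ED(T)^2=\sum_{x\ne0}\mu(x)\sum_k\big(M(x,k)-F_T(x,k)\big)^2,$$
$$KL(T)=\frac1N\sum_{x\ne0}\sum_kM(x,k)\ln\frac{M(x,k)}{F_T(x,k)}.$$

Uniform weights satisfy the condition on $\mu$. We write $opt=\min_TED(T)$, and $L$ for the bit length of the input, including accuracy parameters.

**Example 1** *Take binary variables and uniform weights. Let $M(x,1)$ be $1/2$ if one cause is active, $1/4$ if two are, and $x_1$ otherwise. Every pair of causes undermines, so the PCI pattern is full and valid, and its NAT is a single direct gate. In that NAT, activating $c_1$ alongside other causes never raises the probability of the effect. Hence $ED=\Omega(1)$ for all parameters. Yet a dual gate with success probabilities $1,0,\dots,0$ errs on only $O(n^2)$ rows, so $opt=O(n2^{-n/2})$.*

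## Root Bipartition of Target CPTs

For $S\subseteq C$, arrange the target as a matrix $M_S$. Its rows are the configurations $x\ne0$ of $S$. Its columns are the pairs $(y,k)$, where $y$ is a configuration of $C\setminus S$.

Give row $x$ the marginal weight $\mu(x)$, and column $(y,k)$ the weight $\mu(y)$. An index that is just a level has weight 1. All inner products, adjoints, projections and singular values refer to these weights. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm.

Suppose $S$ is the root set of the subtree ending at a node $v$ of $T$. Let $G(x,j)$ be the probability that $v$ emits $j$. Let $K(j,(y,k))$ be the probability that the leaf emits $k$, given $y$ and given that $v$ emits $j$. Then $G$ depends only on the subtree, $K$ depends only on the rest of $T$, and
$$ED(T)^2=\|M_S-GK\|^2+(\text{a nonnegative term independent of }G).\tag{1}$$
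The last term comes from the rows in which all of $S$ is inactive. When $y=0$, the signal of $v$ reaches the leaf unchanged, so that block of $K$ is the identity. Consequently
$$d^{-n}I\preceq KK^*\preceq rI.\tag{2}$$

Fix a rational error scale $\rho>0$ and a precision $\gamma$, the reciprocal of a positive integer. Put $t=\gamma^{-2}$ and $\tau=t+2r$. Call a pair $(G,K)$ *admissible* if it arises as above from a NAT with $ED\le2\rho$.

For each $S$, compute two rational approximations of $M_S$. The first has rank at most $r$ and Frobenius error within $\rho$ of the best possible. The second has rank at most $r+t$ and operator error within $\gamma\rho$ of the best possible. Approximate singular value decomposition provides both in time polynomial in $L$ and the number of bits of precision.

Let $U_0$ be the column space of the first approximation, and $U$ the sum of both column spaces. Let $Q_0$ and $Q$ project onto the orthogonal complements of $U_0$ and $U$, and put $P=I-Q$. Choose a rational orthogonal basis $u_1,u_2,\dots$ of $U$ that extends a basis of $U_0$ and has $1\le\|u_j\|\le2$. It has at most $\tau$ members.

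If $(G,K)$ is admissible, then $M_S$ is within $2\rho$ of a matrix of rank at most $r$. Its singular values therefore satisfy $\sum_{j>r}\sigma_j^2\le4\rho^2$, and so $\sigma_{r+t+1}\le2\gamma\rho$. Hence
$$\|Q_0M_S\|\le3\rho,\qquad\|Q_0GK\|\le5\rho,\qquad\|QM_S\|_{op}\le3\gamma\rho.\tag{3}$$

**Definition 2** *Given an $r\times r$ matrix $R$, let $A_{jk}(G)$ be the inner product of $u_j$ with column $k$ of $GR$. Let $W(G)$ be the Gram matrix of the columns of $QGR$. A key is a rational triple $(R,\bar A,\bar W)$. Matrix $G$ fits the key if, entry by entry,*
$$|A(G)-\bar A|\le\gamma\rho/\tau,\qquad|W(G)-\bar W|\le\gamma\rho^2.$$
*It nearly fits the key if these bounds hold with doubled right-hand sides.*

Matrix $R$ is a guess of how strongly the rest of the NAT responds to the subtree. The first lemma shows that few keys are needed, however small $\rho$ is.

**Lemma 1** *For each $S$, one can list $2^{O(n)}\tau^{O(\tau)}$ keys with the following property. For every admissible $(G,K)$, matrix $G$ fits a listed key in which $R$ is invertible and $\|R^{-1}K\|_{op}\le2$.*

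Proof: Let $B=(KK^*)^{1/2}$. Obtain $R$ by rounding the entries of $B$ to multiples of $d^{-n}/(2r)$. By (2), there are $2^{O(n)}$ possible results, and $\|R-B\|_{op}$ is at most half the least eigenvalue of $B$. Since $\|wB\|=\|wK\|$ for every row vector $w$,
$$\tfrac12\|wK\|\le\|wR\|\le\tfrac32\|wK\|.$$
Thus $R$ is invertible and $\|R^{-1}K\|_{op}\le2$. By (3), also $\|Q_0GR\|\le8\rho$.

It follows that the entries of $W(G)$ are at most $64\rho^2$ in absolute value, and that $|A_{jk}(G)|\le16\rho$ whenever $u_j\perp U_0$. Each of these numbers can be matched, to the required tolerance, from a grid of $O(\tau/\gamma)$ values.

At most $r^2$ entries remain, namely those with $u_j\in U_0$. Let $M^0$ be the block $y=0$ of $M_S$. The corresponding block of $GK$ is $G$, so $\|G-M^0\|\le2\rho d^{n/2}$. Each remaining entry therefore lies within $2^{O(n)}\rho$ of the known number $A_{jk}(M^0)$, and a grid of $2^{O(n)}\tau/\gamma$ values suffices for it. Listing all combinations proves the lemma. □

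The second lemma shows that subtrees with the same key can be exchanged, even if their tables are far apart.

**Lemma 2** *Let $(G,K)$ be admissible, and let $G$ fit a key with $\|R^{-1}K\|_{op}\le2$. If $G'$ nearly fits that key, then*
$$\|M_S-G'K\|^2\le\|M_S-GK\|^2+100r^2\gamma\rho^2.$$

Proof: Put $J=R^{-1}K$. We split the squared error into its parts under $P$ and $Q$.

The entries of $A(G)$ and $A(G')$ differ by at most $3\gamma\rho/\tau$. Hence $\|P(G-G')R\|\le3\gamma\rho$ and $\|P(G-G')K\|\le6\gamma\rho$. Since $\|P(M_S-GK)\|\le2\rho$, the part under $P$ grows by at most $60\gamma\rho^2$.

The part under $Q$ is
$$\|QM_S\|^2-2\langle QM_S,QGK\rangle+\|QGK\|^2.$$
Its last term equals $\mathrm{tr}(W(G)JJ^*)$. The entries of $W$ change by at most $3\gamma\rho^2$, and those of $JJ^*$ are at most 4 in absolute value. So this term changes by at most $12r^2\gamma\rho^2$.

By (3), both $QGK$ and $QG'K$ then have norm at most $5r\rho$. Both have rank at most $r$, so the sum of their singular values is at most $5r^{3/2}\rho$ each. Their inner products with $QM_S$ are therefore at most $15r^{3/2}\gamma\rho^2$ in absolute value, again by (3).

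The total increase is at most $(60+12r^2+60r^{3/2})\gamma\rho^2\le100r^2\gamma\rho^2$. □

## NAT Compression by Assembly

An exchange at every gate would require $\gamma=O(1/n)$, and Lemma 1 would then give too many keys. We make exchanges at only a few gates, selected by a standard tree partition. Put $b=\lceil n/\log_2n\rceil$ and $\kappa=2\lceil\log_2n\rceil+1$.

**Lemma 3** *In any NAT, one can mark at most $\kappa$ gates, including the leaf, as follows. The subtree at each mark is formed, by gates, from at most two marked subtrees and fewer than $2b$ further causes.*

Proof: Visit the gates from the roots toward the leaf. At each gate, consider the maximal marked subtrees upstream, and the upstream causes outside them. Mark the gate if there are two such subtrees, if there are at least $b$ such causes, or if it is the leaf. An unmarked input contributes at most one subtree and fewer than $b$ causes, which gives the stated form.

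At most $n/b$ marks have $b$ or more causes of their own. These include every non-leaf mark with no mark upstream. In the tree of marks, branching marks are fewer than marks with no mark upstream. The total is thus at most $2n/b+1\le\kappa$. □

For $0<\varepsilon\le1$, set $\gamma=1/\lceil200r^2\kappa/\varepsilon\rceil$. The algorithm suite keeps a list $Store(S)$ of parameterized NATs over each set $S$.

An *assembly* for $S$ is a tree of gates whose inputs partition $S$. The inputs are at most two stored NATs over proper subsets of $S$, and fewer than $2b$ single causes. The parameters of the single causes are unknowns.

The first algorithm tries to make an assembly fit a key.

**Algorithm 1** $FitKey(\mathcal A,key)$

1. write polynomial inequalities stating that the unknowns of $\mathcal A$ are distributions and that its matrix $G$ fits $key$;
2. if the system has no real solution, return null;
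3. by bisection, find a box of side $\delta$ that contains a solution;
4. return $\mathcal A$ with rational distributions chosen from that box;

Moving every unknown by at most $\delta$ changes the entries of $G$, $A(G)$ and $W(G)$ by $O(n\delta)$. We take $\delta$ to be a small constant times $\gamma\min(\rho,\rho^2)/(\tau n)$, so that the returned NAT nearly fits the key.

The second algorithm stores at most one NAT per key.

**Algorithm 2** $AssembleNat(M,\rho)$

1. for each $S\subseteq C$ with $|S|\ge2$, in order of increasing size, do
2. &emsp;list the keys of $S$ by Lemma 1, and set $Store(S)=\emptyset$;
3. &emsp;for each listed key, do
4. &emsp;&emsp;run FitKey on this key and each assembly for $S$;
5. &emsp;&emsp;if any call returns a NAT, add one such NAT to $Store(S)$;
6. return a NAT of least $ED$ in $Store(C)$, or null if there is none;

The main algorithm tries all error scales. To *reset* a NAT is to replace its parameters by the rows of $M$ that have one active cause.

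**Algorithm 3** $CompressToNat(M,\varepsilon)$

1. $D=$ least common denominator of the entries of $M$ and all $\mu_i$;
2. $\rho_0=D^{-2n}/(1+nr)$;
3. for $\rho=2,1,\frac12,\dots$, down to the first value $\le\rho_0$, do
4. &emsp;$T=AssembleNat(M,\rho)$;
5. &emsp;if $T\ne$ null, record both $T$ and its reset;
6. return a recorded NAT of least $ED$;

## Soundness Analysis

We use a theorem of Renegar (1992). Whether $s$ polynomial inequalities of degree at most $\Delta\ge2$ in $m$ variables have a real solution can be decided in time $(s\Delta)^{O(m)}$, times a polynomial in the bit length of the coefficients.

**Theorem 1** *Let domain sizes be at most $d$, and let the weights be as in Definition 1. For every target CPT and $0<\varepsilon\le1$, CompressToNat returns a NAT $T$ with $ED(T)\le(1+\varepsilon)\,opt$. It runs in deterministic time*
$$2^{O(n+\varepsilon^{-2}\log^3(2/\varepsilon))}L^{O(1)}.$$
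*This is polynomial in the input length whenever $\varepsilon=\Omega(n^{-1/2}\log^{3/2}n)$.*

Proof: We first show that if $opt\le\rho$, then AssembleNat returns a NAT with
$$ED^2\le opt^2+\varepsilon\rho^2/2.\tag{4}$$

Take an optimal NAT and mark it by Lemma 3. Process the marks so that each follows those upstream of it. At each mark, we replace the subtree by a stored NAT over the same causes, increasing $ED^2$ by at most $\varepsilon\rho^2/(2\kappa)$.

Suppose this has been done for all marks before $v$, and let $S$ be the root set of $v$. The current NAT has $ED\le2\rho$, so its pair $(G,K)$ at $v$ is admissible. Take the key supplied by Lemma 1.

The maximal marked subtrees upstream of $v$ are now stored NATs. Hence the subtree at $v$ is an assembly for $S$, and its parameters solve the system in FitKey. It follows that $Store(S)$ contains a NAT that nearly fits this key. By (1) and Lemma 2, substituting it increases $ED^2$ by at most $100r^2\gamma\rho^2\le\varepsilon\rho^2/(2\kappa)$. After the last mark, the whole NAT belongs to $Store(C)$. This proves (4).

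Next, suppose a NAT $T$ has $ED(T)<\rho_0$. Every row has weight at least $D^{-n}$, so every entry of $F_T$ differs from the target by less than $D^{n/2}\rho_0$. The rows of $F_T$ with one active cause are its parameters. Resetting therefore changes each entry by at most $nrD^{n/2}\rho_0$. The reset table differs from $M$ by less than $D^{-n}$ in each entry. Both tables consist of multiples of $D^{-n}$, so they are equal.

Thus either $opt=0$ or $opt\ge\rho_0$. In the first case, (4) shows that the last iteration records an exact NAT. In the second case, since $opt\le\sqrt2$, some iteration has $opt\le\rho<2\,opt$. Then (4) gives $ED^2\le(1+2\varepsilon)opt^2$, as required.

It remains to bound the time. There are $O(nL)$ scales and at most $2^n$ sets. The numbers of keys and of pairs of stored NATs are $2^{O(n)}\tau^{O(\tau)}$. Given its inputs, an assembly has $b^{O(b)}=2^{O(n)}$ possible structures.

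Each system has $O(b)$ unknowns and $O(\tau+b)$ inequalities of degree $O(b)$. Renegar's bound for it is $(\tau+n)^{O(b)}$. This is $2^{O(n)}$ if $\tau\le n$, and $\tau^{O(\tau)}$ otherwise. Bisection takes $O(b\log(1/\delta))$ further decisions, and all numbers have bit length polynomial in $L$ and $\tau$.

Finally, $\tau=O(\varepsilon^{-2}\log^2n)$. If $\varepsilon\ge n^{-1/3}$, then $\tau\log\tau=O(n)$. Otherwise $\log n\le3\log(1/\varepsilon)$, and $\tau\log\tau=O(\varepsilon^{-2}\log^3(2/\varepsilon))$. □

Little of this argument is specific to NAT gates. In a *tree model of width $r\ge2$*, each root assigns a vector in $\mathbb R^r$ to each of its values. Each gate applies a bilinear map, and the leaf outputs the row of the table. A *class* specifies the permitted coefficients of roots, inner gates and the leaf gate by finitely many rational polytopes, with all coefficients in $[-1,1]$. For such models, target rows are padded with zeros to length $r$, and $ED$ includes all rows.

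**Theorem 2** *Fix a class of tree models and a bound on domain sizes. Given a target with entries in $[-1,1]$, positive product weights, and $\varepsilon,\omega\in(0,1]$, one can find a model of the class with $ED\le(1+\varepsilon)\,opt+\omega$. Here $opt$ is taken over all trees and permitted coefficients. The time is $2^{O(n+\varepsilon^{-2}\log^3(2/\varepsilon))}(L/\omega)^{O(1)}$.*

Proof: The table still factors as $GK$ at every node. A known integer $Z=2^{O(n)}$ bounds $\|G\|$, $\|K\|$ and $opt$. Let $\rho$ range over the powers of two between $\omega/2$ and $2Z$.

In Lemma 1, put $\lambda=\rho/Z$, take $B=(KK^*+\lambda^2I)^{1/2}$, and round to multiples of $\lambda/(2r)$. Again $\|R^{-1}K\|_{op}\le2$. Since $\|Q_0GB\|^2\le25\rho^2+\lambda^2Z^2=26\rho^2$, again $\|Q_0GR\|\le8\rho$. The entries of $R$ and the at most $r^2$ remaining entries of $A(G)$ are bounded by $Z^{O(1)}$. Hence $(Z/\omega)^{O(1)}\tau^{O(\tau)}$ keys suffice.

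Lemmas 2 and 3 are unchanged. An assembly now also selects a polytope for each of its $O(b)$ new nodes, whose coefficients are unknowns. Take $\delta$ smaller by a factor $2^{O(n)}$, and perform the last line of FitKey by linear programming. Then (4) holds as before. The least scale $\rho\ge opt$ satisfies $\rho<2\,opt$ or $\rho\le\omega$, which gives the bound. □

Theorem 2 covers NATs with a persistent leaky cause, and parent divorcing with hidden variables of at most $r$ states. It also covers hierarchical Tucker approximation of rank $r$. For the latter, scale the target to unweighted norm at most 1. An optimal approximation, written with orthonormal bases at its nodes, then has all coefficients in $[-1,1]$.

## Compression in KL Distance

The KL distance is unbounded near zero probabilities. We optimize a smoothed version, and then make the NAT perform the smoothing itself, using a few causes of little influence.

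**Theorem 3** *Let domain sizes be at most $d$. For every target CPT and $0<\varepsilon\le1$, a NAT $T$ with $KL(T)\le\min_{T'}KL(T')+\varepsilon$ can be found in deterministic time $2^{O(n)+(2/\varepsilon)^{O(1)}}L^{O(1)}$.*

Proof: Weights are uniform in this proof. It suffices to maximize
$$\ell(T)=\frac1N\sum_{x\ne0}\sum_kM(x,k)\ln F_T(x,k)$$
to within $O(\varepsilon)$, where $1/\varepsilon\ge4$ is an integer.

Put $g=\varepsilon/(rn)$. For every distribution $p$ on levels, there is a distribution $p'\ge(1-\varepsilon/n)p$ whose entries are positive multiples of $g$. Call the replacement of all parameters in this way *gridding*. It leaves every entry of $F_T$ at least $1-\varepsilon$ times its old value, and at least $g^n$ when $x\ne0$.

If $n$ is below a fixed power of $1/\varepsilon$, enumerate all gridded NATs. We may therefore assume that $n$ exceeds a sufficiently large fixed power of $1/\varepsilon$.

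Put $s=\lceil3\log_2n\rceil$ and $\xi=\varepsilon^2/(rs^2)$. Define $\Phi$ like $\ell$, with $\ln(F_T+\xi)$ in place of $\ln F_T$. Some gridded NAT has $\Phi\ge\max\ell-O(\varepsilon)$.

*Step 1: optimizing $\Phi$.* We use new keys. Round the entries of $G$ down to multiples of $\varepsilon\xi/(r\kappa)$, and call a rounded row a *type*. There are $q=(\varepsilon^{-1}\log n)^{O(1)}$ types. Let $1_\pi$ be the indicator column of the rows of type $\pi$. The part of $\Phi$ that depends on $G$ is within $\varepsilon/\kappa$ of
$$\sum_\pi\langle M_S,1_\pi v_\pi\rangle,\qquad v_\pi=\ln(\pi K+\xi),$$
where the logarithm is taken entrywise. We have $\|v_\pi\|\le\sqrt r\ln(1/\xi)$.

Choose an integer $t=(\varepsilon^{-1}\log n)^{O(1)}$ with $t\ge9r(q\kappa\ln(1/\xi)/\varepsilon)^2$. Since $\|M_S\|\le1$, we can compute a space $U$ of dimension at most $t$ with $\|QM_S\|_{op}\le2/\sqrt t$. Choose its basis $u_j$ as before. The key of $G$ consists of the numbers $\langle u_j,1_\pi\rangle$, rounded down to multiples of $1/t$. There are at most $(4t+1)^{tq}=2^{O(n)}$ keys.

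If $G$ and $G'$ have the same key, then $\|P(1_\pi-1'_\pi)\|\le1/\sqrt t$ and $\|1_\pi-1'_\pi\|\le1$. Each term of the sum thus changes by at most $3\|v_\pi\|/\sqrt t$. An exchange changes $\Phi$ by at most $3\varepsilon/\kappa$.

Run Algorithm 2 with these keys. In place of FitKey, enumerate the $(n/\varepsilon)^{O(b)}=2^{O(n)}$ gridded parameter choices of each assembly. By the exchange argument of Theorem 1, the best stored NAT over $C$ has $\Phi\ge\max\ell-O(\varepsilon)$.

*Step 2: freeing causes.* To delete a cause is to treat it as always inactive. We adapt the usual influence bound for monotone functions to show that some deletion changes little.

Draw $x$ uniformly and fix a level $k\ge1$. Code a signal as $-1$ if it is below $k$, as $0$ if it is absent, and as $1$ otherwise. Both gate types are nondecreasing in these codes. Hence the code $f$ of the leaf is a nondecreasing function of the independent codes $z_i$ of the causes.

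Let $f_i(z_i)=E[f\mid z_i]-Ef$. By orthogonality, $\sum_iEf_i^2\le1$. By monotonicity, deleting $c_i$ changes $f$ in expected absolute value by
$$E|f_i(z_i)-f_i(0)|\le(1+\sqrt d)\,(Ef_i^2)^{1/2},$$
where we used $\Pr[z_i=0]\ge1/d$. The sum over all $i$ and $k$ is $O(\sqrt n)$.

So, while at least $n/2$ causes remain, some deletion changes the output with probability $O(n^{-1/2})$. It changes $\Phi$ by $O(n^{-1/2}/\xi)$. Greedily delete $2s$ causes. The resulting NAT $T^-$ has lost $O(sn^{-1/2}/\xi)=O(\varepsilon)$ in $\Phi$.

*Step 3: smoothing.* Split the deleted causes into sets $C_1$ and $C_2$ of size $s$. When active, each of them *deviates* with probability $\varepsilon/s$. A cause in $C_1$ emits $0$ if it deviates and $\eta$ otherwise. A cause in $C_2$ emits a uniform level if it deviates and $0$ otherwise. Feed $T^-$ and $C_1$ into a direct gate, and feed that gate and $C_2$ into a dual gate. Call the result $T$.

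Consider a row in which $C_1$, $C_2$ and $T^-$ each have an active cause, and fix one active cause in each of $C_1$ and $C_2$. If no cause deviates, the output is that of $T^-$. The output is also $k$ if both fixed causes deviate, the one in $C_2$ emits $k$, and no other cause in $C_2$ deviates. Therefore
$$F_T(x,k)\ge(1-2\varepsilon)\big(F_{T^-}(x,k)+\xi\big).$$
The other rows form a fraction at most $3\cdot2^{-s}\le3/n^3$. After gridding $T$, each of them loses at most $n\ln(1/g)+1$. Hence the gridded NAT has $\ell\ge\Phi(T^-)-O(\varepsilon)\ge\max\ell-O(\varepsilon)$. □

## Limits of Compression

We now show that some approximation error is unavoidable in polynomial time. We use a theorem of Cygan et al. (2017). Unless ETH fails, no algorithm decides in time $2^{o(\nu\log\nu)}$ whether one $\nu$-vertex graph is isomorphic to a subgraph of another.

**Theorem 4** *Assume ETH. There is a constant $a$ such that, even for binary variables, no algorithm running in time $2^{o(n\log n)}L^{O(1)}$ does either of the following.*

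1. *Find a NAT with $ED\le(1+2^{-an})\,opt$ for uniform weights.*
2. *Find a NAT with $ED\le(1+n^{-a})\,opt$ for all weights allowed by Definition 1.*

Proof: We build a symmetric target whose nearly optimal NATs are perfect matchings of causes. A small perturbation then favors the matchings that embed one graph in the other.

*The target.* Let $Y_1$ and $Y_2$ be graphs with $\nu\ge3$ vertices each, whose vertex sets partition $\{1,\dots,m\}$, $m=2\nu$. Call a set of four vertices *forbidden* if it has at least three vertices in $Y_1$, or if it consists of an edge of $Y_1$ and a non-edge of $Y_2$.

Call a perfect matching of $\{1,\dots,m\}$ *valid* if no two of its pairs form a forbidden set. A valid matching has no pair inside $Y_1$. The valid matchings are therefore exactly the bijections that embed $Y_1$ in $Y_2$.

Use causes $c_0,c_1,\dots,c_m$, and write $y\in\{0,1\}^m$ for the last $m$ values. Cause $c_0$ is active with probability $1/2$, and each other cause with probability $\alpha$. For part 1, put $\alpha=1/2$ and $Z=2^m$. For part 2, put $\alpha=1/m$ and $Z=m$. Let $\beta=\alpha(1-\alpha)$.

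Let $\theta=Z^{-a/3}$, where $a$ is a sufficiently large multiple of 3. The notation $O^*(\cdot)$ hides a factor $Z^{O(1)}$ that does not depend on $a$.

For a function $H(y)$, let $\hat H(I)$ be the coefficient of $\prod_{i\in I}y_i$ in its multilinear expansion. Define
$$\Lambda(H)=-2\sum_{|I|=1}\hat H(I)-3\sum_{|I|=2}\hat H(I)-6\sum_{|I|=3}\hat H(I),$$
$$\Gamma(H)=\sum_{I\text{ forbidden}}\hat H(I).$$
These depend only on values $H(y)$ with at most four active causes, and each such $y$ has probability at least $Z^{-O(1)}$. So $\Lambda(H)=E[hH]$ and $\Gamma(H)=E[gH]$ for explicit rational functions $h,g=O^*(1)$. Taking $H=1$ gives $Eh=Eg=0$.

The target probability of $e=1$ is $0$ when $c_0$ is inactive, and is
$$\tfrac12+\theta h(y)+\theta^2g(y)$$
when $c_0$ is active. This table can be written in time $2^{O(m)}$. Let $\mathcal L(T)=ED(T)^2$. Let $\mathcal L_0(T)$ be the same quantity for the target without the term $\theta^2g$. Note that $\mathcal L_0$ is invariant under permutations of $c_1,\dots,c_m$.

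*NATs near the target.* Let $p_i$ be the probability that an active $c_i$ emits 1. A dual gate with $p_0=1/2$ and all other $p_i=0$ has both losses $O^*(\theta^2)$. Consider any NAT for which either loss is $O^*(\theta^2)$.

The rows with one active cause give $p_0=\frac12+O^*(\theta)$ and $p_i=\theta z_i$, with $0\le z_i=O^*(1)$ for $i\ge1$. The row with only $c_0$ and $c_i$ active forces these two causes to reinforce. Hence every gate on the path from $c_0$ to the leaf is dual.

Let $H(y)$ be the probability of $e=1$ when $c_0$ is inactive. When $c_0$ is active, that probability is then $p_0+(1-p_0)H(y)$. Expanding the square gives
$$\mathcal L=\mathcal L_0-2\theta^2(1-p_0)\Gamma(H)+\chi,\tag{5}$$
where $\chi$ does not depend on the NAT.

Form the *undermining graph* on $\{1,\dots,m\}$. Let vertex $i$ have neighborhood $N_i$ and degree $d_i$. If $c_i$ is the only cause that emits 1, then the leaf emits 1 exactly when all of $N_i$ is inactive. Therefore
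$$H=\theta H_1+O^*(\theta^2),\qquad H_1=\sum_iz_i\phi_i,\qquad\phi_i=y_i\prod_{j\in N_i}(1-y_j).$$
Define $\mathcal Q(H)=(EH)^2+\frac54\mathrm{Var}\,H$ and $\Psi=\mathcal Q(H_1)-\Lambda(H_1)$. Separating means and variances gives
$$\mathcal L_0=\theta^2(Eh^2+\Psi)+\big(p_0-\tfrac12+(1-p_0)EH\big)^2+O^*(\theta^3).\tag{6}$$

*Nearly optimal NATs are matchings.* By the definition of $\Lambda$,
$$\Lambda(\phi_i)=-2+3d_i-6\binom{d_i}2=1-3(d_i-1)^2.$$
Put $z'_i=z_i$ if $d_i=1$, and $z'_i=0$ otherwise. Let $s=\sum z'_i$, $\bar s=\sum z_i-s$, $H'=\sum z'_i\phi_i$ and $H''=H_1-H'$. Then
$$\Lambda(H_1)\le s-2\bar s,\qquad EH'=\beta s,\qquad0\le EH''\le2\beta\bar s.$$

Suppose $\Psi\le0$. Then $(\beta s)^2\le s$, so $\beta^2s\le1$. Since $\mathcal Q(H)=\frac54EH^2-\frac14(EH)^2$ and $H',H''\ge0$,
$$\mathcal Q(H_1)\ge\mathcal Q(H')-\tfrac12\,EH'\,EH''\ge\mathcal Q(H')-\bar s.$$

For a vertex of degree one, $\phi_i$ has variance $\beta(1-\beta)$. The covariance for two such vertices is $-\beta^2$ if they are adjacent, positive if they share their neighbor, and zero otherwise. Hence $\mathrm{Var}\,H'\ge\beta(1-2\beta)\sum z_i'^2$, and
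$$\Psi\ge\psi(z'):=\beta^2\Big(\sum z'_i\Big)^2+\tfrac54\beta(1-2\beta)\sum z_i'^2-\sum z'_i.$$

The quadratic $\psi$ is minimized when every coordinate equals
$$\zeta=\big(2\beta^2m+\tfrac52\beta(1-2\beta)\big)^{-1}.$$
Its minimum is $-m\zeta/2$, and $\psi(z')\ge-m\zeta/2+\frac\beta2\sum(z'_i-\zeta)^2$. The numbers $\zeta$, $1/\zeta$ and $1/\beta$ are all $O^*(1)$.

A NAT whose undermining graph is a perfect matching, with all $z_i=\zeta$, has $\Psi=-m\zeta/2$. A suitable $p_0=\frac12+O^*(\theta)$ makes the middle term of (6) vanish. Consequently, every NAT with
$$\mathcal L_0\le\min\mathcal L_0+O^*(\theta^3)\tag{7}$$
has $\Psi\le-m\zeta/2+O^*(\theta)<0$, and so $\sum(z'_i-\zeta)^2=O^*(\theta)$. All $z'_i$ are then at least $\zeta/2$. In particular, its undermining graph is a perfect matching.

*Breaking the tie.* The PCI pattern determines the structure of such a NAT, and
$$1-H=\prod_{\{i,j\}}(1-p_iy_i-p_jy_j+w_{ij}y_iy_j).$$
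The product is over matched pairs, and $w_{ij}=p_i+p_j-p_ip_j\ge\theta\zeta/2$.

If a four-element set $I$ is the union of two pairs, then $\hat H(I)\le-\theta^2\zeta^2/4$. Otherwise it meets at least three pairs, and $\hat H(I)=O^*(\theta^3)$. Thus $\Gamma(H)=O^*(\theta^3)$ for a valid matching, whereas $\Gamma(H)\le-\theta^2\zeta^2/4+O^*(\theta^3)$ for an invalid one.

Suppose a valid matching exists. Relabel a minimizer of $\mathcal L_0$ so that it has this matching. By (5), $\min\mathcal L\le\min\mathcal L_0+\chi+O^*(\theta^5)$. Since $\min\mathcal L=O^*(\theta^2)$, every $T$ with $ED(T)\le(1+\theta^3)\,opt$ also satisfies
$$\mathcal L(T)\le\min\mathcal L_0+\chi+O^*(\theta^5).$$
As $\Gamma(H)=O^*(\theta)$, equation (5) shows that $T$ satisfies (7), so it defines a perfect matching. As $\mathcal L_0(T)\ge\min\mathcal L_0$, equation (5) also gives $-\Gamma(H)\le O^*(\theta^3)$. The matching is therefore valid.

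In either part, the assumed algorithm achieves ratio $1+\theta^3$. Testing whether its output defines a valid matching decides subgraph isomorphism in time $2^{o(\nu\log\nu)}$, contrary to ETH. □

## Remarks

For bounded domains, a nearly best NAT for any CPT can be found in time polynomial in the table, without a NAT database or a PCI pattern. Under ETH, exact Euclidean optimization needs an exponent of the same order as the size of that database, and part 1 of Theorem 4 excludes a fully polynomial scheme. For product weights, Theorems 1 and 4 place the best polynomial-time ratio between $1+n^{-a}$ and $1+n^{-1/2+o(1)}$, again under ETH.

These are complexity results, and we report no implementation. The polynomials have high degree, which grows with the domain sizes, and the running time is exponential in $n$, as is the table itself. Several questions remain open: the exact exponent of the best ratio, a relative-error guarantee for KL distance, and weights under which the causes are correlated.
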